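# On the size of the coefficients of polynomial threshold functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oztop and Asada proved that every $n$-variable Boolean function has a polynomial threshold function (PTF) representation with at most $0.75\times2^n$ non-zero integer coefficients, each of at most doubly exponential size. We determine the optimal exponent for the size of these coefficients. Size $O(2^{n/2})$ is enough, while some functions need size $2^{n/2-O(\log^6n)}$ as soon as any fixed fraction of the monomials is omitted. For PTFs of total weight $O(2^n)$, the optimal size is $\Theta(2^{n/2})$. Finally, we show that the barrier at $2^{n/2}$ is caused by these restrictions: without them, every Boolean function has a PTF with integer coefficients of size $O(n^4(3/2)^{2n/3})=O(2^{0.39n})$.

## 1. Introduction

A Boolean function (BF) $f:\{-1,1\}^n\to\{-1,1\}$ is the sign of many integer polynomials. The cost of such a polynomial can be measured by its *length* (the number of monomials), its *weight* (the sum of the coefficient magnitudes) and its *height* (the largest coefficient magnitude). This paper concerns the height and how it depends on the other two measures.

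Oztop [1] showed that length $0.75\times2^n$ always suffices, improving on O'Donnell and Servedio [2]. A recent paper [3] lists this as still the best known universal bound. The main theorem of Oztop and Asada [4, Theorem 3] attains this length with height at most $2^{n2^{n-3}-2^{n-1}+4n}$, and they leave the tightening of this bound open. Large coefficients are known to be necessary when the degree is restricted [5, 6], but here the degree is free. If the length is also free, the standard method is to scale and round, or sample, the Fourier expansion, as in Bruck and Smolensky [7]. With Spencer's theorem [8], this gives height $O(2^{n/2})$.

We first obtain height $O(2^{n/2})$ at length $0.72\times2^n$. We then prove our two main results. The first is that the exponent $n/2$ is optimal for short PTFs, which settles the height bound of [4] up to a quasi-polynomial factor in $n$. The second is an exponential improvement over $2^{n/2}$, valid for every BF, when the length is unrestricted.

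## 2. Basic definitions and results

Table 1 collects the notation. Implied constants are absolute unless a subscript shows otherwise.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $X$ | $\{-1,1\}^n$, a group under coordinatewise multiplication |
| $N$, $R$ | $2^n$ and $(3/2)^n$ |
| $\chi_S$ | The monomial $\prod_{i\in S}x_i$ |
| $\hat p(S)$ | The coefficient $\mathbb E[p\chi_S]$ of $p:X\to\mathbb R$, with $x$ uniform in $X$ |
| $\mathcal H$ | The Sylvester–Hadamard matrix, $(\mathcal Hv)(S)=\sum_xv(x)\chi_S(x)$ |
| $\log$, $H_2$ | The base-2 logarithm and the binary entropy function |

*Definition* (Length, weight, height). The length of $p$ is the number of non-zero $\hat p(S)$. Its weight is $\|\hat p\|_1$ and its height is $\|\hat p\|_\infty$.

*Definition* (PTF). A PTF for $f$ is a polynomial $p$ with integer coefficients such that $fp>0$ on $X$.

Spencer [8] proved that a matrix with $N$ rows, at most $N$ columns and entries in $[-1,1]$ has discrepancy $O(\sqrt N)$. Linear discrepancy is at most twice hereditary discrepancy [9]. Together these results give the first of our two rounding lemmas.

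**Lemma 1.** *There is a constant $C_0$ such that the coefficients of any real polynomial can each be rounded up or down so that no value on $X$ changes by more than $C_0\sqrt N$.*

**Lemma 2.** *There is a constant $C_1$ such that the entries of any $a\in\mathbb R^N$ can each be rounded up or down to give an integer vector $b$ with $\|\mathcal H(a-b)\|_\infty\le C_1(\sqrt{n\|a\|_1}+n)$. The same holds for $\mathcal H^T$.*

*Proof.* Round independently and without bias. Entry $i$ has variance at most $|a_i|$. Apply Bernstein's inequality to each of the $N$ rows and take a union bound. □

## 3. Contributions

*Definition* (PTF height, $\mathcal M_f$). $\mathcal M_f$ is the least height of a PTF for $f$. A condition in square brackets restricts the PTFs considered.

Table 2 summarizes the results for large $n$. The setting of [4, Theorem 3] is the first row with $c=0.75$.

*Table 2. Bounds on the maximum over all $n$-variable BFs.*

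| Measure | Upper bound | Lower bound | Source |
|---|---|---|---|
| $\mathcal M_f[\text{length}\le c2^n]$, $0.72\le c<1$ | $O(2^{n/2})$ | $2^{n/2-O_c(\log^6n)}$ | Theorems 1, 2 |
| $\mathcal M_f[\text{weight}\le K2^n]$, $K$ a large constant | $O(2^{n/2})$ | $\Omega_K(2^{n/2})$ | Theorems 1, 2 |
| $\mathcal M_f$ | $O(n^4(3/2)^{2n/3})$ | $\Omega(n^{-5/4}(3/2)^{n/2})$ | Theorem 3, Proposition 1 |

## 4. Height upper bound on PTFs with length at most $0.72\times2^n$

**Theorem 1.** *For $n\ge8$, every $n$-variable BF has a PTF of length at most $0.72\times2^n$, height $O(2^{n/2})$ and weight $O(2^n)$.*

We apply the pairing idea of Oztop [1] twice. His matrix inversion is replaced by a standard vertex argument, which keeps the coefficients small.

**Lemma 3.** *Let $u_0:X\to\mathbb R$ and $F\subseteq X$. There is a polynomial $u$ of length at most $|F|+N/1000$ such that $u=u_0$ on $F$ and $\mathbb Eu^2\le10^6\,\mathbb Eu_0^2$.*

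*Proof.* Consider the polytope of all $t\in[0,1000]^N$ for which $u=\sum_St_S\hat u_0(S)\chi_S$ equals $u_0$ on $F$. It contains the all-ones vector. Take a vertex minimizing $\sum t_S$. At most $|F|$ of its coordinates lie strictly between $0$ and $1000$. Since $\sum t_S\le N$, at most $N/1000$ of them equal $1000$. Parseval's identity gives the norm bound. □

A non-identity element $a\in X$ splits $X$ into pairs $\{x,ax\}$. Call $u$ *even* if $u(ax)=u(x)$, and *odd* if $u(ax)=-u(x)$. Even functions are functions on the quotient cube, which has $N/2$ points. Multiplication by an odd monomial exchanges even and odd functions and preserves length. Hence Lemma 3 applies to either kind, with pairs in place of points and $N/2$ in place of $N$.

**Lemma 4.** *If $f$ is a BF and $|F|\le N/2$, there is a real polynomial $g$ of length at most $0.4385N+1/8$ with $fg\ge1$ on $F$ and $\mathbb Eg^2=O(1)$.*

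*Proof.* Enlarge $F$ to size $N/2$. By averaging, choose $a$ so that the number $P$ of pairs contained in $F$ satisfies
$$P\ge\binom{N/2}{2}\Big/(N-1)\ge(N-2)/8 .$$
Call such a pair *agreeing* if $f$ is constant on it. Multiplying $f$ by an odd monomial if necessary, we may assume that at most $P/2$ pairs agree.

Lemma 3 gives an even $u$ that equals $f$ on the agreeing pairs, has length at most $P/2+N/2000$, and has $\mathbb Eu^2=O(1)$. Let $v_0$ be the odd function that equals $f(1+|u|)$ at the remaining points of $F$ and vanishes on all other pairs. Exactly $N/2-P$ pairs meet $F$. Lemma 3 therefore gives an odd $v$ that equals $v_0$ on $F$, has length at most $N/2-P+N/2000$, and has $\mathbb Ev^2=O(1)$.

Then $g=u+v$ satisfies $fg\ge1$ on $F$. Its length is at most $N/2-P/2+N/1000\le0.4385N+1/8$. □

***Proof of Theorem 1.*** Fix any pairing. As above, assume that $f$ is constant on at most half of the pairs. Lemma 4, applied to the quotient cube, gives an even $u$ with $fu\ge1$ on these pairs. Let $v$ vanish on them and equal $f(1+|u|)$ elsewhere. Since $v$ is odd, its length is at most $N/2$.

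Thus $g=u+v$ has $fg\ge1$ everywhere, $\mathbb Eg^2=O(1)$, and length at most $0.71925N+1/8\le0.72N$. Round $2C_0\sqrt N\,g$ by Lemma 1. Zero coefficients remain zero, and the result $p$ is a PTF for $f$ with $\|\hat p\|_2=O(\sqrt N)$. This bounds the height, and the Cauchy–Schwarz inequality bounds the weight. □

## 5. Height lower bound on PTFs with small length or weight

**Theorem 2.** *Fix $0<\eta<1$ and $K\ge1$, and let $n$ be large.*

*(i) There is a BF for which every PTF of length at most $(1-\eta)2^n$ has height at least $2^{n/2-O_\eta(\log^6n)}$.*

*(ii) There is a BF for which every PTF of weight at most $K2^n$ has height $\Omega_K(2^{n/2})$.*

The functions will equal $1$ outside a set $T$ and be arbitrary on $T$. We first show, by sampling as in [7], that a PTF of small height has few possible restrictions to the complement of $T$.

**Lemma 5.** *Let $g$ be an integer polynomial with weight at most $B$ and zero set $T$. Suppose that $A=Bh$ satisfies $1\le A\le\sqrt N$, and put $\lambda=\ln(eN/A^2)$. Then the integer polynomials $p$ with height at most $h$ and $gp\ge0$ have at most $\exp(36A^2\lambda^2)$ distinct restrictions to $X\setminus T$.*

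*Proof.* The restriction is determined by $q=gp$. This is a non-negative integer polynomial with $\mathbb Eq=\sum_S\hat g(S)\hat p(S)\le A$. We count such $q$.

Make $s=\lceil8A^2\lambda\rceil$ independent trials. Each selects the point $x$ with probability $q(x)/(NA)$, and selects nothing with the remaining probability. Let $a(x)$ count the selections of $x$. Then $z=(A/s)\mathcal Ha$ has mean $\hat q$. Round $z$ to the nearest integer vector and let $b$ be $\hat q$ minus this vector. For every integer $i\ge1$, Hoeffding's inequality gives
$$\Pr(|b_S|\ge i)\le\Pr(|z_S-\hat q(S)|\ge i/2)\le2e^{-\lambda i^2}.$$
Hence $\mathbb E\|b\|_1\le4Ne^{-\lambda}\le s$. So $q$ is determined by two integer vectors $a,b$, each of $\ell_1$-norm at most $s$. The number of such pairs is at most $\binom{2N+s}{s}^2\le e^{4s\lambda}\le e^{36A^2\lambda^2}$. □

We now construct $T$ from parameters $d,r,k$. Write $X=Y\times Z$, where $Y$ consists of $r$ blocks of $d$ variables. For $j\in[d]^r$, let $y_j\in Y$ have exactly one $-1$ in each block $\ell$, at position $j_\ell$. Choose subgroups $V_j\le Z$ of index $2^k$, and set
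$$T=\bigcup_j\{y_j\}\times V_j,\qquad t=|T|=d^r2^{-dr-k}N,\qquad g=2^{dr+k}(1-1_T).$$
The indicator of each coset $\{y_j\}\times V_j$ has weight $1$, and its non-zero coefficients are $\pm2^{-dr-k}$. Thus $g$ is an integer polynomial with zero set $T$ and weight at most $B=2^{dr+k}(d^r+1)$.

Encode a monomial on $Y$ by $\zeta\in\{-1,1\}^{dr}$, where $-1$ marks the variables that occur. Let $\xi$ denote a monomial on $Z$. If $u$ is supported on $T$, its coefficients are
$$\hat u(\zeta,\xi)=\sum_jU_j(\xi)\prod_{\ell=1}^r\zeta_{\ell,j_\ell},\qquad U_j(\xi)=\frac1N\sum_{z\in V_j}u(y_j,z)\xi(z).\tag{1}$$
Let $\rho(u)$ be the fraction of pairs $(j,\xi)$ with $U_j(\xi)\ne0$.

**Lemma 6.** *Fix a polynomial $p_0$. As $u$ ranges over the functions supported on $T$ with $\rho(u)\le1/50$, the sums $p_0+u$ realize at most $2^{t/2}$ strict sign patterns on $T$.*

*Proof.* The characters of the groups $V_j$, placed on the sets $\{y_j\}\times V_j$, form a basis of $\mathbb R^T$. Each character of $V_j$ extends to $2^k$ monomials on $Z$. So $u$ uses exactly $\rho(u)t\le s:=\lfloor t/50\rfloor$ basis vectors.

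There are $\binom ts$ choices of $s$ basis vectors. For each choice, the sign patterns correspond to regions cut out of $\mathbb R^s$ by at most $t$ hyperplanes, and there are at most $\sum_{i\le s}\binom ti$ such regions. The total is at most $2^{2H_2(1/50)t}\le2^{t/2}$. □

**Lemma 7.** *If at least a fraction $\alpha$ of the real numbers $c_j$, $j\in[d]^r$, are non-zero, then*
$$\Pr_\zeta\Big(\sum_jc_j\prod_\ell\zeta_{\ell,j_\ell}=0\Big)\le8r^{5/2}\alpha^{-3/2}d^{-1/2}.$$

*Proof.* We use the Erdős–Littlewood–Offord inequality [10]: a randomly signed sum of $m$ non-zero reals vanishes with probability at most $m^{-1/2}$.

Put $\kappa=\alpha/(4r)$. Fixing the last block of $\zeta$ replaces each line of the array in the last direction by a signed sum. Call a line *heavy* if it has at least $\kappa d$ non-zero entries. If a fraction $\alpha'$ of the entries are non-zero, then at least a fraction $\alpha'-\kappa$ of the lines are heavy. The sum along a heavy line vanishes with probability at most $(\kappa d)^{-1/2}$. By Markov's inequality, the new array has non-zero fraction at least $\alpha'-2\kappa$, except with probability $\kappa^{-3/2}d^{-1/2}$.

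After $r$ successful steps a single entry remains. It is non-zero because $\alpha-2r\kappa>0$. Adding the $r$ failure probabilities gives the claim. □

**Lemma 8.** *Fix $0<\beta<1$. For large $n$, one can choose $d,r,k$ and the $V_j$ so that $dr+k=O_\beta(\log^6n)$ and every $u$ supported on $T$ with at least $\beta N$ zero coefficients has $\rho(u)\le1/50$.*

*Proof.* Take $r=\lceil\log n\rceil$. Take $d=O_\beta(r^5)$, with $d\ge4$, so that the bound of Lemma 7 for $\alpha=1/100$ is at most $\beta/2$. Put $\gamma=\beta/20000$ and $k=\lceil\log(2/\gamma)\rceil$.

Choose the $V_j$ independently and uniformly among the subgroups of index $2^k$. A non-identity $z\in Z$ lies in each with probability at most $\gamma/2$. There are $d^r\ge n^2$ subgroups. By Hoeffding's inequality and a union bound, we can therefore fix them so that every non-identity $z$ lies in at most a fraction $\gamma$ of them.

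Given $u$, let $F_j(\xi)$ be the indicator of $U_j(\xi)\ne0$, and let $\Omega=\{\xi:\mathbb E_jF_j(\xi)<1/100\}$. By (1) and Lemma 7, the fraction of zero coefficients of $u$ is at most $\Pr(\Omega)+\beta/2$. Hence $\Pr(\Omega)\ge\beta/2$.

Expand $\psi=1_\Omega/\Pr(\Omega)$ as $\psi(\xi)=\sum_{z\in Z}\hat\psi(z)\xi(z)$. Then $\hat\psi(1)=1$ and $\sum_z\hat\psi(z)^2\le2/\beta$. The value $F_j(\xi)$ depends only on the restriction of $\xi$ to $V_j$, so the corresponding expansion of $F_j$ is supported on $V_j$. The Cauchy–Schwarz inequality gives
$$|\mathbb E_\xi F_j-\mathbb E_\xi\psi F_j|\le\Big(\sum_{z\in V_j\setminus\{1\}}\hat\psi(z)^2\Big)^{1/2}.$$
Averaging over $j$ and using the concavity of the square root, we get $\rho(u)\le1/100+\sqrt{2\gamma/\beta}=1/50$. □

***Proof of Theorem 2.*** There are $2^t$ BFs equal to $1$ outside $T$. Suppose that each has a PTF of the stated kind with height at most $h$, and fix one for each. All of these satisfy $gp\ge0$. Group them into *classes* according to their restrictions to $X\setminus T$. The difference of two members of a class is supported on $T$. We may assume $A=Bh\le\sqrt N$, since otherwise the claimed bounds already hold for the parameters chosen below.

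(i) Take $T$ from Lemma 8 with $\beta=\eta^2/5$. In each class, choose a maximal family whose members pairwise share fewer than $\beta N$ zero coefficients. It has fewer than $s=\lceil2/\eta\rceil$ members. Indeed, the zero coefficients of $s$ members would cover at least a fraction $s\eta-\binom s2\beta>1$ of all monomials.

Every $p$ in the class shares at least $\beta N$ zero coefficients with some member $p_0$ of this family. Hence $\rho(p-p_0)\le1/50$. By Lemma 6, the class has at most $s2^{t/2}$ members. Lemma 5 now gives
$$\exp(36A^2\lambda^2)\ge2^{t/2}/s .$$
Since $\lambda\le n$, we obtain $h=\Omega(\sqrt t/(nB))\ge2^{n/2-O_\eta(\log^6n)}$.

(ii) Take $r=1$, $k=0$ and $d=\lceil(400K)^2\rceil$. Let $u$ be the difference of two members of a class. The sums (1) are integers for every $\zeta$, so flipping one sign shows that $2U_j(\xi)\in\mathbb Z$. If $m(\xi)$ of the $U_j(\xi)$ are non-zero, Khintchine's inequality gives
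$$\mathbb E_\zeta|\hat u(\zeta,\xi)|\ge\frac12\Big(\sum_jU_j(\xi)^2\Big)^{1/2}\ge\frac{\sqrt{m(\xi)}}4\ge\frac{m(\xi)}{4\sqrt d}.$$
Averaging over $\xi$ yields $2K\ge\sqrt d\,\rho(u)/4$, so $\rho(u)\le1/50$. By Lemma 6, there are at least $2^{t/2}$ classes. Here $t=\Omega_K(N)$, so Lemma 5 gives
$$\frac{A^2}N\ln^2\frac{eN}{A^2}=\Omega_K(1).$$
Thus $A=\Omega_K(\sqrt N)$. Since $B=O_K(1)$, the claim follows. □

***Corollary to Theorems 1 and 2.*** *At the length used by Oztop and Asada,*
$$2^{n/2-O(\log^6n)}\le\max_f\mathcal M_f[\text{length}\le0.75\times2^n]\le O(2^{n/2}).$$

## 6. Height of PTFs with unrestricted length

**Theorem 3.** *Every $n$-variable BF has a PTF of height $O(n^4(3/2)^{2n/3})$.*

Rounding all coefficients as in Lemma 1 requires a margin of order $\sqrt N$. We will also round the *values* of the polynomial, in the lattice
$$\Lambda=\{v\in\mathbb R^X:\mathcal Hv\text{ is an integer vector}\}.$$
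For $v\in\Lambda$, the function $Nv$ is an integer polynomial of height $\|\mathcal Hv\|_\infty$. Note that $\mathbb Z^X\subseteq\Lambda\subseteq N^{-1}\mathbb Z^X$.

*Definition* (Step). Let $U\subseteq X$ and $x\notin U$. The values $v(x)$, over all $v\in\Lambda$ supported on $U\cup\{x\}$, form a group $\delta(x|U)\mathbb Z$, where $\delta(x|U)\in\{1,\frac12,\dots,2^{-n}\}$. We call $\delta(x|U)$ the step of $x$ over $U$. It cannot increase when $U$ grows.

The proof in [4] uses Håstad's observation [5] that a $\pm1$ determinant of order $t$ is divisible by $2^{t-1}$. Large minors of $\mathcal H$ are divisible by much higher powers of two. This reflects the known Smith normal form of $\mathcal H$ (see [11, Lemma 2.8]), and it limits the number of large steps.

**Lemma 9.** *If distinct points $x_1,\dots,x_t$ satisfy $\delta(x_i|\{x_1,\dots,x_{i-1}\})\ge\delta$ for all $i$, then $t\le R/\delta$.*

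*Proof.* Let $I(x)=\{i:x_i=-1\}$. Then $\chi_S(x)=\sum_{Q\subseteq S\cap I(x)}(-2)^{|Q|}$. Hence $\mathcal H=PDP'$, where $P,P'$ are $0/1$ matrices and $D=\operatorname{diag}((-2)^{|Q|})$.

By the Cauchy–Binet formula, every minor of order $t$ is an integer combination of products $\prod_{i=1}^t2^{|Q_i|}$ with distinct $Q_i$. Since $\sum_Q2^{-|Q|}=R$, the AM–GM inequality shows that each such product is at least $(t/R)^t$. So all minors of order $t$ are divisible by a common power of two that is at least $(t/R)^t$.

Restrict the rows of $\mathcal H$ to $U=\{x_1,\dots,x_t\}$. They generate a full-rank lattice in $\mathbb Z^U$. Its determinant is the greatest common divisor of the maximal minors, and so is at least $(t/R)^t$. Its dual lattice is $\Lambda\cap\mathbb R^U$, which has a triangular basis with the steps on the diagonal. Therefore $\delta^t\le(R/t)^t$. □

Fix a BF $f$ for the rest of the proof. The next lemma finds a lattice vector that has the signs of $f$ and behaves like an evenly spread measure.

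**Lemma 10.** *For every non-empty $T\subseteq X$, there are $v\in\Lambda$ and $\mu:X\to[0,\infty)$, both supported on $T$, such that:*

1. *$fv\ge0$ everywhere, and $fv\ge R/(2N)$ on at least half of $T$;*
2. *$\max\mu=O(n^2R/|T|)$;*
3. *$\|\mathcal H(v-f\mu)\|_\infty=O(n\sqrt R)$.*

*Proof.* Let $J\le n$ be the least integer with $2^JR\ge N$. Then $2^{-J}>R/(2N)$.

*Selecting points.* Start with $U=\emptyset$ and run stages $j=0,\dots,J$. In stage $j$, draw $t_j=\lceil4(n+1)2^jR\rceil$ points one after another, independently and uniformly from $T$. A point $x\in T$ is *acceptable* if $x\notin U$ and $\delta(x|U)\le2^{-j}$. A drawn point that is acceptable is added to $U$ at once.

During a stage $j<J$, let $B_j$ consist of the points that were acceptable at the start of the stage, are still outside $U$, and currently have step exactly $2^{-j}$. Define $B_J$ in the same way, without the last condition. Each $B_j$ can only shrink during its stage. Write $B_j^*$ for its final value.

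Every draw that lands in the current $B_j$ is accepted, and there are at most $2^jR$ such draws. For $j<J$, this follows from Lemma 9 applied to these draws alone, since deleting predecessors cannot decrease a step. For $j=J$, it follows from $N\le2^JR$. The expected number of such draws is at least $t_j\mathbb E|B_j^*|/|T|$. Hence $\mathbb E|B_j^*|\le|T|/(4(n+1))$.

Every point of $T$ is acceptable at the start of stage $0$. A point that is never accepted lies in $B_j^*$, where $j$ is the last stage at whose start it was acceptable. So $\mathbb E|T\setminus U|\le|T|/4$ at the end, and $|U|\ge|T|/2$ with probability at least $1/2$.

*The measure.* Put $\tau(x)=2^{1-j}f(x)$ if $x$ is accepted in stage $j$, and $\tau=0$ outside $U$. Start from $\mu=0$. Just before each draw of stage $j$, add $2^{1-j}/|T|$ to $\mu$ at every acceptable point. Property 2 holds because $\sum_jt_j2^{1-j}=O(n^2R)$.

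Each coordinate of $\mathcal H(\tau-f\mu)$ is a sum of martingale differences, one per draw, bounded by $2^{2-j}$ in stage $j$. Moreover,
$$\sum_jt_j4^{-j}=O(nR).\tag{2}$$
Azuma's inequality and a union bound give $\|\mathcal H(\tau-f\mu)\|_\infty=O(n\sqrt R)$ with probability at least $3/4$. Fix an outcome for which this holds and $|U|\ge|T|/2$.

*Rounding.* We use a randomized form of Babai's nearest-plane method [12]. List the accepted points in order as $x_1,\dots,x_s$, with stages $j_1,\dots,j_s$. By acceptability, there is $b_i\in\Lambda$ supported on $\{x_1,\dots,x_i\}$ with $b_i(x_i)=2^{-j_i}$.

Form $v=\sum a_ib_i$ by choosing the integers $a_s,\dots,a_1$ in this order. The value $v(x_i)$ becomes final when $a_i$ is chosen, and its possible values are spaced $2^{-j_i}$ apart. Choose $a_i$ by unbiased rounding, so that $v(x_i)-\tau(x_i)$ has conditional mean zero and magnitude less than $2^{-j_i}$.

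Then $f(x_i)v(x_i)>2^{-j_i}\ge2^{-J}$, which gives property 1. By (2) and Azuma's inequality, some outcome has $\|\mathcal H(v-\tau)\|_\infty=O(n\sqrt R)$. This gives property 3. □

It remains to deal with the correlations between $f\mu$ and the monomials. We use an alternative in the spirit of Impagliazzo's hard-core lemma [13]. Set
$$\varepsilon=R^{-1/3},\qquad L=3n,\qquad\mathcal G=\{g:\|\hat g\|_1\le1,\ fg\ge-\varepsilon\text{ on }X\}.$$

**Lemma 11.** *For every non-empty $T\subseteq X$, at least one of the following holds.*

*(a) Some $g\in\mathcal G$ has $fg\ge(L+1)\varepsilon$ on at least half of $T$.*

*(b) Some $v\in\Lambda$ has $fv\ge0$ on $X$, $fv\ge R/(2N)$ on at least a quarter of $T$, and $\|\mathcal Hv\|_\infty=O(n^3R^{2/3})$.*

*Proof.* Let $g^*$ maximize $\sum_{x\in T}\ln(2\varepsilon+f(x)g(x))$ over the non-empty compact convex set $\mathcal G$. Differentiating in the direction $g-g^*$ gives
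$$\sum_{x\in T}\frac{2\varepsilon+f(x)g(x)}{2\varepsilon+f(x)g^*(x)}\le|T|\qquad\text{for all }g\in\mathcal G.\tag{3}$$
Suppose that (a) fails. Then $T'=\{x\in T:f(x)g^*(x)<(L+1)\varepsilon\}$ contains at least half of $T$. Apply Lemma 10 to $T'$, obtaining $v_0$ and $\mu$. All terms in (3) are positive. Hence every $g\in\mathcal G$ satisfies
$$\sum_X\mu fg\le(\max\mu)\sum_{T'}(2\varepsilon+fg)\le(\max\mu)(L+3)\varepsilon|T|=:\Delta ,$$
where $\Delta=O(n^3R^{2/3})$.

Let $\mathcal N$ be the set of non-negative vectors $\nu$ on $X$ with $\|\nu\|_1\le\|\mu\|_1/\varepsilon$. We claim that for every $g$ with $\|\hat g\|_1\le1$, some $\nu\in\mathcal N$ has $\sum_X(\mu+\nu)fg\le\Delta$. If $g\in\mathcal G$, take $\nu=0$. Otherwise, place the full allowed mass at a point where $fg<-\varepsilon$. Since $|g|\le1$, the sum is then at most $0$.

By the minimax theorem, a single $\nu\in\mathcal N$ works for all such $g$. Taking $g=\pm\chi_S$ gives
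$$\|\mathcal H(f\mu+f\nu)\|_\infty\le\Delta .$$
Round $f\nu$ by Lemma 2 to an integer vector $b$. Then $b\in\Lambda$ and $fb\ge0$. Since $\|\nu\|_1=O(n^2R^{4/3})$, we have $\|\mathcal H(b-f\nu)\|_\infty=O(n^{3/2}R^{2/3})$. Together with Lemma 10, this shows that $v=v_0+b$ satisfies (b). □

***Proof of Theorem 3.*** Since $Nf$ is always a PTF, we may assume that $n$ is large. Start with $T=X$. Apply Lemma 11, remove from $T$ the points covered by (a) or (b), and repeat. As $(3/4)^LN<1$, the set is empty after at most $L$ rounds.

Let $g$ be the sum of the polynomials from the rounds of type (a). Then $\|\hat g\|_1\le L$, and $fg\ge-L\varepsilon$ everywhere. At the points removed in these rounds, $fg\ge(L+1)\varepsilon-(L-1)\varepsilon=2\varepsilon$.

Let $v$ be the sum of the vectors from the rounds of type (b). Then $fv\ge0$ everywhere. At the points removed in these rounds, $Nfv\ge R/2$.

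Put $M=C_2n^2/\varepsilon^2$, and round the coefficients of $Mg$ by Lemma 2 to obtain an integer polynomial $q$. If the constant $C_2$ is large enough, then
$$|q-Mg|\le C_1(\sqrt{nML}+n)\le M\varepsilon\quad\text{on }X.$$
Consider the integer polynomial $p=q+Nv$. At points removed by (a), we have $fp\ge M\varepsilon>0$. At points removed by (b),
$$fp\ge R/2-(L+1)M\varepsilon=R/2-O(n^3R^{1/3})>0 .$$
So $p$ is a PTF for $f$. Its height is at most $ML+1+L\cdot O(n^3R^{2/3})=O(n^4R^{2/3})$. □

The counting of Section 5 also limits how far Theorem 3 can be improved.

**Proposition 1.** *Some $n$-variable BF has $\mathcal M_f=\Omega(n^{-5/4}(3/2)^{n/2})$.*

*Proof.* Let $n$ be large and $k=\lfloor n/3\rfloor$. The polynomial $g=\sum_ix_i-(n-2k)$ has weight at most $2n$. Its zero set $T$ consists of the points with exactly $k$ entries $-1$, and $2^{-k}|T|=\Theta(R/\sqrt n)$.

An integer polynomial $u$ supported on $T$ has all its values in $N2^{-k}\mathbb Z$. To see this, regard $\hat u(S)$ as a multilinear polynomial in the indicator vector $s$ of $S$. It is integer-valued on $\{0,1\}^n$, so its coefficients are integers. For $x\in T$, the coefficient of $\prod_{i\in I(x)}s_i$ is $(-2)^ku(x)/N$.

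Let $m$ be a power of two in $[n^{3/2}R,2n^{3/2}R)$. Define $\phi:X\to\{-1,1\}^{\log m}$ by $\log m$ independent random signed monomials. Its values are uniform and pairwise independent, and $m=o(|T|)$. By Chebyshev's inequality, we can fix $\phi$ so that all but $m/100$ of its fibers contain at least $|T|/(2m)$ points of $T$.

For a BF $\sigma$ of $\log m$ variables, let $f_\sigma$ equal $\sigma\circ\phi$ on $T$ and $\operatorname{sgn}g$ elsewhere. Suppose that each $f_\sigma$ has a PTF $p_\sigma$ of height at most $h=cn^{-5/4}\sqrt R$. The polynomial $\sigma\circ\phi$ has weight at most $\sqrt m$. Pairing $p_\sigma$ first with $g$ and then with $\sigma\circ\phi$ gives
$$\frac1N\sum_{X\setminus T}|p_\sigma|\le2nh,\qquad\frac1N\sum_T|p_\sigma|\le h\sqrt m+2nh\le2h\sqrt m .$$
If $p_\sigma$ and $p_{\sigma'}$ agree outside $T$, the divisibility above shows that they differ at no more than $2^{k+2}h\sqrt m$ points. For small $c$, this is at most $|T|/200$. Then $\sigma$ and $\sigma'$ differ in at most $m/50$ places.

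Hence the $p_\sigma$ have at least $2^{(1-H_2(1/50))m}\ge2^{m/2}$ distinct restrictions to $X\setminus T$. Lemma 5 allows at most $\exp(144n^4h^2)\le\exp(144c^2m)$. For small $c$, this is a contradiction. □

## 7. Conclusion

At length $0.75\times2^n$, the doubly exponential coefficient bound of Oztop and Asada can be replaced by $O(2^{n/2})$, and the exponent $n/2$ cannot be lowered. The same order is optimal up to a constant factor for PTFs of weight $O(2^n)$. When the length and weight are unrestricted, height $O(2^{0.39n})$ suffices for every BF. In the worst case, omitting even a small fixed fraction of the monomials therefore raises the height by an exponential factor.

Two gaps remain. For short PTFs, our bounds differ by a factor $2^{O(\log^6n)}$. For unrestricted PTFs, we have located the optimal exponent only between $0.292n$ and $0.390n$.

## 8. References

[1] Oztop E. An upper bound on the minimum number of monomials required to separate dichotomies of $\{-1,1\}^n$. Neural Computation. 2006;18.

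[2] O'Donnell R, Servedio RA. Extremal properties of polynomial threshold functions. Journal of Computer and System Sciences. 2008;74.

[3] Oztop E. Minimum-density sign representations of Boolean functions beyond the Fourier support. arXiv:2612.33232. 2026.

[4] Oztop E, Asada M. On the weight and density bounds of polynomial threshold functions. arXiv:2007.02509. 2020. See also: Combined weight and density bounds on the polynomial threshold function representation of Boolean functions. Discrete Mathematics. 2022;345.

[5] Håstad J. On the size of weights for threshold gates. SIAM Journal on Discrete Mathematics. 1994;7.

[6] Podolskii VV. Lower bound on weights of large degree threshold functions. Logical Methods in Computer Science. 2013;9(2:13).

[7] Bruck J, Smolensky R. Polynomial threshold functions, $AC^0$ functions, and spectral norms. SIAM Journal on Computing. 1992;21.

[8] Spencer J. Six standard deviations suffice. Transactions of the American Mathematical Society. 1985;289.

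[9] Lovász L, Spencer J, Vesztergombi K. Discrepancy of set-systems and matrices. European Journal of Combinatorics. 1986;7.

[10] Erdős P. On a lemma of Littlewood and Offord. Bulletin of the American Mathematical Society. 1945;51.

[11] Lofano D, Lutz FH. Hadamard matrix torsion. arXiv:2109.13052. 2021.

[12] Babai L. On Lovász' lattice reduction and the nearest lattice point problem. Combinatorica. 1986;6.

[13] Impagliazzo R. Hard-core distributions for somewhat hard problems. Proceedings of the 36th IEEE Symposium on Foundations of Computer Science. 1995.
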